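# The sharp size of the Newton correction in Tikhonov regularized dynamics for $n$-cyclically monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial dynamics with Tikhonov regularization need no Newton-type correction for convex gradients, but they do need one for general monotone operators. We determine how much correction is needed between these two cases, for the system of Csetnek and László with damping $\alpha/t^q$ and correction $\beta t^q\frac{d}{dt}A(x(t))$. For $n\ge3$, the trajectories converge strongly to the minimal norm zero for every continuous $n$-cyclically monotone operator having a zero if and only if $\alpha\beta\ge\tan^2\frac{\pi}{2n}$. For nonlinear sectorial operators of angle $\phi$, the threshold is $\tan^2\frac\phi2$. Above the threshold the velocity is $\mathcal O(1/t)$, and we identify the leading term of the residual. Below it we construct unbounded trajectories. The proof rests on an integral inequality obtained by extending the trajectory to a surface through an elliptic equation. An application to saddle point problems is included.

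## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $A:\mathcal H\to\mathcal H$ be monotone and continuous. Suppose that the equation $Ax=0$ is solvable, and let $x^*$ be its solution of minimal norm. To approach $x^*$, Csetnek and László [10] proposed the system

$$\ddot x(t)+\frac{\alpha}{t^q}\dot x(t)+\beta t^q\frac{d}{dt}A(x(t))+\Big(1-\frac{\gamma}{t^s}\Big)A(x(t))+\frac{c}{t^{2q+s}}x(t)=0,\qquad t\ge t_0>0. \tag{DS}$$

Throughout, $\alpha,\beta,c,q,s>0$, $\gamma\ge0$ and $q+s<1$. Under further conditions on the parameters, including an upper bound on $c$, they obtain $x(t)\to x^*$ and

$$\|\dot x(t)\|=\mathcal O\big(t^{s-1}+t^{-q-s/2}\big),\qquad \|A(x(t))\|=\mathcal O\big(t^{s-1-q}+t^{-2q-s/2}\big). \tag{1}$$

Their argument needs $\alpha\beta>1$ (see Remark 7).

Let us place this requirement in the literature. The correction term is central to the Fast OGDA system [5]. Its slowly damped version without regularization is studied in [6] under the condition $\alpha\beta>2$, in our normalization. Other corrected systems with strong convergence appear in [7, 17]. For convex gradients, in contrast, strong convergence holds with $\beta=0$ [12]. For non-potential operators, dynamics without correction can be unstable [2, 15].

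So how large must the correction be, in terms of how far $A$ is from a gradient? The classical scale between the two classes is $n$-cyclic monotonicity:

$$\sum_{k=1}^n\langle Ax_k,x_k-x_{k+1}\rangle\ge0\quad\text{for all }x_1,\dots,x_n\in\mathcal H,\quad x_{n+1}=x_1 .$$

The case $n=2$ is monotonicity, and convex gradients satisfy the condition for all $n$. A linear operator satisfies it exactly when its numerical range lies in the sector $|\arg z|\le\pi/n$ [1].

We work with a larger class. For $0<\phi<\pi/2$, call a continuous monotone operator $A$ **$\phi$-sectorial** if

$$\int_0^{2\pi}\big\langle A(x+\ell(\theta)),\ \sin\phi\,\ell(\theta)+\cos\phi\,\ell'(\theta)\big\rangle\,d\theta\ge0,\qquad \ell(\theta)=u\cos\theta+v\sin\theta, \tag{2}$$

for all $x,u,v\in\mathcal H$. If $A$ is $C^1$, Green's formula shows that (2) is equivalent to

$$Q_J(u,v):=\sin\phi\,\big(\langle Ju,u\rangle+\langle Jv,v\rangle\big)+\cos\phi\,\big(\langle Ju,v\rangle-\langle Jv,u\rangle\big)\ge0 \tag{3}$$

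for all $u,v$ and all Jacobians $J=A'(x)$.

For $n\ge3$, a continuous $n$-cyclically monotone operator is $\frac\pi n$-sectorial. Indeed, take $x_k=x+\ell(\theta-2\pi k/n)$, integrate in $\theta$, and use

$$\ell(\theta)-\ell\big(\theta-\tfrac{2\pi}n\big)=2\sin\tfrac\pi n\,\big(\sin\tfrac\pi n\,\ell(\theta)+\cos\tfrac\pi n\,\ell'(\theta)\big).$$

Our method belongs to the theory of stability multipliers. The classical multipliers of Zames and Falb [16] are tied to gradient nonlinearities, so we construct multipliers for sectorial ones (Lemma 3). The construction adapts the extension technique of Caffarelli and Silvestre [8], as it is used to prove inequalities of Stroock–Varopoulos type [11]. We pass from the multiplier inequality to stability by the homotopy argument of Megretski and Rantzer [14], with exponential weights as in [4]. A related notion of phase for nonlinear systems is developed in [9]. Limits of scaled residuals were obtained for a different regularized system in [13].

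Our contributions are the following.

- If $A$ is $\phi$-sectorial and $\alpha\beta\ge\tan^2(\phi/2)$, every trajectory converges strongly to $x^*$, with no restriction on $c$. The rates are at least as fast as (1), and strictly faster above the threshold (Theorem 1).
- If $\alpha\beta<\tan^2(\phi/2)$, convergence fails for a Lipschitz $\phi$-sectorial operator on $\mathbb R^2$, which is $n$-cyclically monotone when $\phi=\pi/n$ (Theorem 6). For example, the exact threshold for $3$-cyclically monotone operators is $\alpha\beta=1/3$.
- For saddle point problems we obtain an explicit condition in terms of the strength of the coupling (Theorem 8).

## 2 Convergence analysis

As in [10], a trajectory is a function $x$ that satisfies (DS) almost everywhere and for which $x$, $\dot x$ and $A\circ x$ are locally absolutely continuous. If $A$ is Lipschitz, the first order system for $(x,\dot x+\beta t^qAx)$ gives existence and uniqueness, forward and backward in time.

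For $\epsilon>0$, the unique zero of $A+\epsilon\,\mathrm{Id}$ has norm at most $\|x^*\|$, and it converges strongly to $x^*$ as $\epsilon\to0$ [3, Chapter 23]. For large $t$, define $\bar x_t$ by

$$(1-\gamma t^{-s})A\bar x_t+ct^{-2q-s}\bar x_t=0 .$$

Then $\|\bar x_t\|\le\|x^*\|$ and $\bar x_t\to x^*$.

**Theorem 1.** *Let $A$ be $\phi$-sectorial and have a zero, let $\alpha\beta\ge\tan^2(\phi/2)$, and let $x$ be a trajectory of (DS). The following hold as $t\to+\infty$.*

*(i) $\|x(t)-\bar x_t\|=\mathcal O(t^{q+s-1})$. In particular, $x(t)\to x^*$ strongly.*

*(ii) If $\alpha\beta>\tan^2(\phi/2)$, then*
$$\|\dot x(t)\|=\mathcal O(t^{-1}),\qquad \|A(x(t))-A\bar x_t\|=\mathcal O(t^{-1-q}),\qquad t^{2q+s}A(x(t))\to-cx^* .$$

*(iii) If $\alpha\beta=\tan^2(\phi/2)$, then $\|\dot x(t)\|=\mathcal O(t^{s-1})$ and $\|A(x(t))\|=\mathcal O(t^{s-1-q}+t^{-2q-s})$.*

We call (ii) the *strict case* and (iii) the *critical case*.

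The product and norm of $L^2(\mathbb R;\mathcal H)$ are written $(\cdot,\cdot)$ and $\|\cdot\|_2$. The $L^2$ norms on an interval $I$ and on $(-\infty,T)$ are written $\|\cdot\|_I$ and $\|\cdot\|_T$. The Fourier transform is unitary, with frequency variable $\nu$. We put $\Delta_uf=f-f(\cdot-u)$ and $\Delta=\Delta_1$.

### 2.1 An inequality for sectorial operators

**Lemma 2.** *A $\phi$-sectorial operator $B$ with $B(0)=0$ can be approximated, uniformly on any given compact set, by $C^1$ Lipschitz $\phi$-sectorial operators that vanish at $0$.*

*Proof.* We may assume that the compact set contains $0$. By continuity and compactness, $B$ is approximated on it by $PBP$, where $P$ is an orthogonal projection of finite rank. Mollify on the range of $P$ to obtain a smooth operator $B_1$. Both operations preserve monotonicity and (2).

The Yosida approximations $B_1(\mathrm{Id}+\lambda B_1)^{-1}$ are $C^1$, monotone and Lipschitz, and they tend to $B_1$ locally uniformly as $\lambda\downarrow0$. Their Jacobians are $J_\lambda=J(\mathrm{Id}+\lambda J)^{-1}$, where $J$ is a Jacobian of $B_1$. They satisfy (3), because
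$$Q_{J_\lambda}(u+\lambda Ju,v+\lambda Jv)=Q_J(u,v)+\lambda\sin\phi\,(\|Ju\|^2+\|Jv\|^2).$$
Finally, compose with $P$ and subtract the value at $0$. ∎

For $\kappa>0$ and $0<h<\infty$, define
$$\varrho=\sqrt{\kappa^2+\nu^2\sin^2\phi},\qquad m=\varrho+i\nu\cos\phi,$$
$$\varrho_h=\varrho\coth(h\varrho),\qquad n_h=\varrho_h+i\nu\cos\phi,\qquad m_h=|m|^2/\overline{n_h}.$$
For $h=\infty$, set $\varrho_\infty=\varrho$ and $n_\infty=m_\infty=m$. Then
$$|m|^2=\kappa^2+\nu^2,\qquad \max(\varrho,1/h)\le\varrho_h\le\varrho+1/h,\qquad |m_h|\le|m|.$$
Let $M_h$ be the Fourier multiplier with symbol $m_h$, and let $M=M_\infty$.

**Lemma 3.** *Let $B$ be $C^1$, Lipschitz and $\phi$-sectorial, with $B(0)=0$. Let $E(\tau)=e^{\kappa(\tau-T)}$, where $T\in\mathbb R$. Then*
$$\big(E\,B(z/E),\,M_hz\big)\ge0\qquad\text{for all }z\in H^1(\mathbb R;\mathcal H)\text{ and }0<h\le\infty .$$

*Proof.* By density and dominated convergence, we may assume that $z\in C_c^\infty$ and $h<\infty$. Extend $z$ to a function $X(\tau,\xi)$ on the strip $0\le\xi\le h\sin\phi$ by
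$$\widehat X(\nu,\xi)=e^{-\kappa\xi\cot\phi}\ \frac{\overline m\,e^{\varrho(h-\xi/\sin\phi)}+m\,e^{-\varrho(h-\xi/\sin\phi)}}{\overline m\,e^{\varrho h}+m\,e^{-\varrho h}}\ \hat z(\nu).$$
This function is $\mathcal H$-valued, smooth and in $H^2$ of the strip. It solves
$$\sin\phi\,(X_{\tau\tau}+X_{\xi\xi}-\kappa^2X)+2\kappa\cos\phi\,X_\xi=0. \tag{4}$$

Put $U=X_\tau-\kappa X$ and $\Gamma=\cos\phi\,U-\sin\phi\,X_\xi$. Passing from $\widehat X$ to $\widehat\Gamma$ multiplies the two terms of the numerator by $m$ and $-\overline m$, respectively. Hence $\Gamma=0$ on the upper boundary, and $\Gamma=M_hz$ at $\xi=0$.

The function $W=E\,B(X/E)$ is in $H^1$ of the strip. With $J=B'(X/E)$, it satisfies $W_\tau-\kappa W=JU$ and $W_\xi=JX_\xi$. So (3) gives
$$0\le Q_J(U,X_\xi)=\langle W_\tau-\kappa W,\ \sin\phi\,U+\cos\phi\,X_\xi\rangle-\langle W_\xi,\Gamma\rangle .$$
Integrate by parts over the strip. The interior terms pair $-W$ with the left side of (4), so they vanish. What remains is $(W(\cdot,0),M_hz)$. ∎

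### 2.2 The system with frozen coefficients

From now on we use the time $\tau=t^{1-q}/(1-q)$, and a prime on a function of time denotes $d/d\tau$. Set
$$\lambda=t^{2q},\qquad j=\frac{\lambda'}{2\lambda}=\frac{q}{(1-q)\tau},\qquad \tilde g=1-\gamma t^{-s},\qquad\tilde\varepsilon=ct^{-s}.$$
Then (DS) becomes
$$x''+(\alpha-j)x'+\beta(\lambda Ax)'+(\tilde g-2\beta j)\lambda Ax+\tilde\varepsilon x=0. \tag{5}$$

Fix a large final time $T$, and put
$$\varepsilon=\tilde\varepsilon(T),\qquad g=\tilde g(T)=1-\gamma\varepsilon/c,\qquad\kappa=\delta\varepsilon .$$
The constant $\delta\in(0,1)$ is chosen in Lemma 4. With $\sigma=s/(1-q)\in(0,1)$ we have $\varepsilon\asymp T^{-\sigma}$, so $\varepsilon\to0$ and $\varepsilon T\to\infty$. Constants denoted by $C$ do not depend on $T$.

Let $a=\alpha-2\kappa$, $\varepsilon_1=\varepsilon-\alpha\kappa+\kappa^2$ and $g_1=g-\beta\kappa$. Define
$$Z(\nu)=\frac{-\nu^2+ia\nu+\varepsilon_1}{g_1+i\beta\nu},\qquad \nu_*=\sqrt{\alpha/\beta}.$$
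We also write $Z$ for the corresponding multiplier. Set $\eta=1$ in the strict case and $\eta=\varepsilon$ in the critical case. Let $d(\nu)=1$ for $|\nu|\le\nu_*/2$, and $d(\nu)=\eta$ otherwise.

**Lemma 4.** *One can fix $\delta$ so that, for all large $T$, we have $\varepsilon_1\ge\varepsilon/2$ and*
$$|Z|\le C|m|,\qquad \operatorname{Re}(Z\overline m)\ge C^{-1}d\,|m|^2. \tag{6}$$
*In the strict case one can also fix $h<\infty$ so that*
$$\operatorname{Re}(Z\overline{m_h})\ge C^{-1}|m|^2\,\frac{\varepsilon+\nu^2}{1+\nu^2}. \tag{7}$$

*Proof.* The bounds on $\varepsilon_1$ and $|Z|$ hold for every fixed $\delta\le1/(2\alpha)$. Let $u=|\nu|$ and $\Pi_h=|g_1+i\beta\nu|^2\operatorname{Re}(Z\overline{n_h})$. Direct multiplication gives
$$\Pi_h=\big[\varepsilon_1g_1-(g_1-a\beta)u^2\big]\varrho_h+u^2\big[ag_1-\beta\varepsilon_1+\beta u^2\big]\cos\phi .$$
Since $\varrho_h=u\sin\phi+\mathcal O(\kappa+1/h)$, we obtain, uniformly in $\delta$ and $h\ge1$,
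$$\Pi_h=\varepsilon_1g_1\varrho_h+u^2\Big[P(u)-\varepsilon\beta\cos\phi+\frac{\gamma\varepsilon}{c}(u\sin\phi-\alpha\cos\phi)+\mathcal O\big((\kappa+\tfrac1h)(1+u)\big)\Big],$$
where $P(u)=(\alpha+\beta u^2)\cos\phi-(1-\alpha\beta)u\sin\phi$. Writing $\sqrt{\alpha\beta}=\tan(\psi/2)$ with $\psi\in[\phi,\pi)$, we have
$$P(u)=\beta\cos\phi\,(u-\nu_*)^2+(1+\alpha\beta)\sin(\psi-\phi)\,u .$$

In the strict case, $P(u)\ge(1+u^2)/C$ for $u\ge0$. For $h=\infty$ this yields
$$\Pi_\infty\ge C^{-1}\big(\varepsilon\kappa+u^2+u^4\big), \tag{8}$$
which implies (6). For a sufficiently large fixed $h$, it yields $\Pi_h\ge C^{-1}(\varepsilon+u^2+u^4)$. This implies (7), because $m_h=|m|^2n_h/|n_h|^2$ and $|n_h|^2\asymp1+\nu^2$.

In the critical case, (8) still holds for $u$ outside any fixed neighbourhood of $\nu_*$. Near $\nu_*$ we use $P\ge0$ to get
$$\frac{\Pi_\infty}{u^2}\ge\varepsilon k(u)-\mathcal O(\delta\varepsilon+\varepsilon^2),\qquad k(u)=\frac{\sin\phi}u-\beta\cos\phi+\frac\gamma c(u\sin\phi-\alpha\cos\phi).$$
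Here $k(\nu_*)=(1/\nu_*+\gamma\nu_*/c)\tan(\phi/2)>0$. For small $\delta$ we therefore have $\Pi_\infty\ge\varepsilon/C$ on a fixed neighbourhood of $\nu_*$ contained in $(\nu_*/2,2\nu_*)$. This proves (6). ∎

We introduce the norms
$$\|f\|_\pm^2=\int d^{\pm1}\|\hat f\|^2d\nu,\qquad \|f\|_\sharp^2=\int\frac{\kappa^2+\nu^2}{\varepsilon+\nu^2}\|\hat f\|^2d\nu .$$
They satisfy
$$\eta^{1/2}\|f\|_2\le\|f\|_+\le\|f\|_2\le\|f\|_-\le\eta^{-1/2}\|f\|_2,\qquad \|f\|_\sharp\le\|f\|_2,$$
and, for $f\in H^1$,
$$\|f\|_-\le C\big(\|f\|_2+\eta^{-1/2}\|f'\|_2\big),\qquad \|f\|_\sharp\le\varepsilon^{1/2}\|f\|_2+\varepsilon^{-1/2}\|f'\|_2. \tag{9}$$

Since $a,\varepsilon_1>0$, the multiplier $G$ with symbol $1/Z$ is a convolution with a bounded, exponentially decaying kernel supported in $[0,\infty)$. It maps $L^2$ into $H^1$.

The variation of $\lambda$ is kept in the nonlinear term. Fix a positive function $\mu_0$ with $\mu_0-1\in C_c^\infty(\mathbb R)$ and $\mu_0(u)=u^{q/(1-q)}$ on $[1/2,1]$. Put $\mu(\tau)=\mu_0(\tau/T)$, so that $\mu^2=\lambda/\lambda(T)$ on $[T/2,T]$. For an operator $B$, and with $E$ as in Lemma 3, define
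$$Nz=\mu E\,B(\mu z/E).$$

**Proposition 5.** *Let $T$ be large and let $B$ be $\phi$-sectorial with $B(0)=0$. Suppose that $f\in L^2(\mathbb R;\mathcal H)$ and $z\in H^1((-\infty,T);\mathcal H)$ vanish before some time $\tau_1$. Put $w=Nz$, and assume that $z=G(f-w)$ on $(-\infty,T]$. Then*
$$\mathcal E:=\varepsilon\|z\|_T+\varepsilon^{1/2}\|z(T)\|+\eta^{1/2}\big(\|z'\|_T+\|w\|_T\big)\le C\|f\|_- . \tag{10}$$
*In the strict case, moreover,*
$$\|\Delta_uz'\|_T+\|\Delta_uw\|_T\le C\big(\|f\|_\sharp+T^{-1/2}\|f\|_2\big)\qquad(0\le u\le1). \tag{11}$$
*The constants and the required size of $T$ do not depend on $B$ or $\tau_1$.*

*Proof.* Until the last step, we assume that $B$ is $C^1$ and Lipschitz.

*Step 1: an estimate on the whole line.* Suppose that $z\in H^1(\mathbb R;\mathcal H)$ solves $Zz+w=f$, where $w=\theta Nz$ and $0\le\theta\le1$. Let $R_h=\mu^{-1}[M_h,\mu]$ and $R=R_\infty$. Lemma 3, applied to $\mu z$, gives $(w,M_hz+R_hz)\ge0$. Hence
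$$(Zz,M_hz)\le(f,M_hz)+(w,R_hz). \tag{12}$$

Put $\mathcal D=\|Mz\|_+$. We have $d|m|^2\ge\varepsilon^2/C$, $d|m|^2\ge\eta\nu^2$ and $\int d^{-1}|m|^{-2}d\nu\le C/\varepsilon$. By Plancherel's theorem, the Cauchy–Schwarz inequality and (6),
$$\varepsilon\|z\|_2+\varepsilon^{1/2}\sup_\tau\|z(\tau)\|+\eta^{1/2}\|z'\|_2\le C\mathcal D,\qquad\|w\|_+\le\|f\|_-+C\mathcal D. \tag{13}$$

In Fourier variables, $[M_h,\mu]$ has the kernel
$$(2\pi)^{-1/2}\big(m_h(\nu)-m_h(\tilde\nu)\big)\,\widehat{\mu-1}(\nu-\tilde\nu).$$
Since $m$ is $1$-Lipschitz, Young's inequality gives the operator norm bound $\|[M,\mu]\|\le C/T$. In the same way, $\|[M,\mu']\|\le C/T^2$. Also,
$$(Rz)'=Rz'-(\mu'/\mu)Rz+\mu^{-1}[M,\mu']z .$$
Using (9), (13) and $\eta\ge\varepsilon$, we get
$$\|Rz\|_-\le CT^{-1}\big(\|z\|_2+\eta^{-1/2}\|z'\|_2\big)\le\frac{C\mathcal D}{\varepsilon T}.$$
Now (6) and (12) give
$$C^{-1}\mathcal D^2\le\|f\|_-\mathcal D+\frac{C}{\varepsilon T}\big(\|f\|_-+\mathcal D\big)\mathcal D .$$
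Since $\varepsilon T\to\infty$, it follows that $\mathcal D\le C\|f\|_-$. By (13), this proves (10) with norms taken over $\mathbb R$.

*Step 2: differences.* In the strict case, take $h$ as in (7) and put
$$\mathcal D_1^2=\int|m|^2\frac{\varepsilon+\nu^2}{1+\nu^2}\|\hat z\|^2d\nu .$$
Since $|dm_h/d\nu|\le C|m|$, we have
$$|m_h(\nu)-m_h(\tilde\nu)|\le C|\nu-\tilde\nu|\big(|m(\tilde\nu)|+|\nu-\tilde\nu|\big).$$
The kernel formula and Step 1 then give
$$\|R_hz\|_2\le CT^{-1}\|Mz\|_2+CT^{-2}\|z\|_2\le CT^{-1}\|f\|_2 .$$
By (7) and (12), $\mathcal D_1^2\le C\|f\|_\sharp\mathcal D_1+CT^{-1}\|f\|_2^2$. Comparing symbols, and using $w=f-Zz$, we find
$$\|\Delta_uz'\|_2\le C\mathcal D_1,\qquad\|\Delta_uw\|_2\le C(\|f\|_\sharp+\mathcal D_1).$$
This proves (11) with norms taken over $\mathbb R$.

*Step 3: homotopy.* The map $N$ acts pointwise in time and has a finite Lipschitz constant $L_N$. So the Volterra equation $z=G(f-\theta Nz)$ has a unique continuous solution on $\mathbb R$ that vanishes before $\tau_1$. Call $\theta$ *good* if this solution lies in $L^2$ for every $f\in L^2$ vanishing before $\tau_1$. The value $0$ is good. For good $\theta$ the solution lies in $H^1$, and Step 1 gives $\|z\|_2\le K\|f\|_2$ with $K$ independent of $\theta$.

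Let $\theta$ be good, and let $\theta_1\in[0,1]$ satisfy $|\theta_1-\theta|KL_N\le1/2$. Up to any time $T_1$, the solution $z$ for $\theta_1$ coincides with the solution for $\theta$ with forcing $(f-(\theta_1-\theta)Nz)\mathbf 1_{\tau\le T_1}$. Thus
$$\|z\|_{T_1}\le K\|f\|_2+\tfrac12\|z\|_{T_1}\quad\text{for all }T_1,$$
so $\theta_1$ is good. After finitely many such steps, $\theta=1$ is good. By uniqueness, the function $z$ in the statement is the restriction of an $H^1$ solution on $\mathbb R$, and Steps 1 and 2 apply to it.

*Step 4: general $B$.* By Lemma 2, approximate $B$ by operators $B_k$ uniformly on the compact range of $\mu z/E$. Let $N_k$ be the corresponding maps. Then $z=G(f_k-N_kz)$ up to time $T$, where
$$f_k=f+(N_kz-Nz)\mathbf 1_{\tau\le T}\to f\quad\text{in }L^2 .$$
Pass to the limit in (10) and (11). ∎

### 2.3 Proof of Theorem 1

*Step 1: reduction to Proposition 5.* Let $\tau_0$ correspond to $t_0$, and let $\bar x$ be the point $\bar x_t$ at the time corresponding to $T$. Extend $x$ by the constant $\bar x$ for $\tau\le\tau_0-1$, and affinely on $[\tau_0-1,\tau_0]$. Put
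$$y=x-\bar x,\qquad V=\lambda(Ax-A\bar x),\qquad p=y'+\beta V .$$
For $\tau\ge\tau_0$, equation (5) reads
$$p'+(\alpha-j)y'+(\tilde g-2\beta j)V+\tilde\varepsilon y=r,\qquad r=\Big(\frac{\lambda\tilde g}{\lambda(T)g}\,\varepsilon-\tilde\varepsilon\Big)\bar x. \tag{14}$$
Here $r(T)=0$, and $\|r'\|\le C\varepsilon/T$ on $[T/2,T]$.

Take $B=\lambda(T)\big(A(\bar x+\cdot)-A\bar x\big)$, $\chi=E/\mu$, $z=\chi y$ and $w=Nz$. On $(-\infty,T)$, define the distribution
$$F=(z'+\beta w)'+az'+\varepsilon_1z+g_1w. \tag{15}$$
On $[T/2,T]$ we have $w=\chi V$ and $\chi'/\chi=\kappa-j$. There, (14) gives
$$F=\chi r+b_0z-jz'+(g-\tilde g+\beta j)w,\qquad b_0=\varepsilon-\tilde\varepsilon-j'-(\alpha-\kappa)j .$$

Let $L=T^{(1+\sigma)/2}$ and $\omega=L/T$. Then $\omega\to0$ and $\kappa L\asymp T^{(1-\sigma)/2}$. On $[T-2L,T]$, the three coefficients $b_0$, $j$ and $g-\tilde g+\beta j$ are $\mathcal O(\omega\varepsilon)$, and $b_0'=\mathcal O(\omega\varepsilon^2)$.

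Choose a smooth cutoff $0\le\vartheta\le1$ that equals $0$ before $T-2L$ and $1$ after $T-L$, with $|\vartheta'|\le C/L$. Write $F=F_0+F_1+F_2$, where
$$F_0=(1-\vartheta)F,\qquad F_1=\vartheta\big(-jz'+(g-\tilde g+\beta j)w\big),\qquad F_2=\vartheta(\chi r+b_0z).$$
Beyond $T$, extend $F_0$ and $F_1$ by zero, and extend $F_2$ by even reflection about $T$. Then $F_2\in H^1$.

Let $\mathcal K$ be the causal multiplier with symbol $(g_1+i\beta\nu)^{-1}$, and set $f=\mathcal K(F_0+F_1+F_2)$. By (15), $z$ and $G(f-w)$ solve the same linear differential equation on $(-\infty,T)$. Both vanish before $\tau_0-1$, so they coincide. Hence Proposition 5 applies.

*Step 2: the size of the forcing, and proof of (i).* Put
$$\mathcal E_0=T^{-1}\varepsilon^{-1/2},\qquad\Theta(T)=T+\int_{\tau_0}^T\big(\|x\|^2+\|x'\|^2+\|Ax\|^2\big)d\tau .$$
The operators $\mathcal K$ and $\frac d{d\tau}\mathcal K$ are bounded on $L^2$, uniformly in $T$. So (15) gives
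$$\eta^{-1/2}\|\mathcal KF_0\|_2\le C\eta^{-1/2}\lambda(T)e^{-\kappa L}\Theta(T)^{1/2}\le CT^{-3}\Theta(T)^{1/2}. \tag{16}$$
This bound includes the affine extension, since $A$ is bounded on a neighbourhood of the compact segment $[x^*,x(\tau_0)]$.

The coefficient bounds, together with $\|r(\tau)\|\le C\varepsilon(T-\tau)/T$, give
$$\begin{aligned}\|F_1\|_2&\le C\omega\varepsilon\,(\|z'\|_T+\|w\|_T),\\ \|F_2\|_2&\le C(\mathcal E_0+\omega\varepsilon\|z\|_T),\\ \|F_2'\|_2&\le C\varepsilon\,(\mathcal E_0+\omega\varepsilon\|z\|_T+\omega\|z'\|_T).\end{aligned} \tag{17}$$
Since $\eta^{-1/2}\varepsilon\le\eta^{1/2}$, (9) and (10) yield
$$\mathcal E\le C\|f\|_-\le C\big(\mathcal E_0+\omega\mathcal E+T^{-3}\Theta(T)^{1/2}\big).$$
For large $T$ the term $C\omega\mathcal E$ is absorbed by the left side. As $\chi\asymp1$ on $[T-1,T]$, it follows that
$$\Theta(T)-\Theta(T-1)\le C(1+\varepsilon^{-2}\mathcal E^2)\le CT+CT^{-4}\Theta(T).$$
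The discrete Gronwall lemma gives $\Theta(T)=\mathcal O(T^2)$. Consequently,
$$\mathcal E+\|f\|_-\le C\mathcal E_0. \tag{18}$$
In particular, $\|y(T)\|\le C/(\varepsilon T)$. This is (i).

*Step 3: pointwise bounds, and proof of (iii).* By (18), $\|y'\|_{[T-2,T]}\le C/(\varepsilon T)$. Hence
$$\|\tilde\varepsilon y\|+\|r\|\le C/T\quad\text{on }[T-2,T]. \tag{19}$$
Let $I_0=[T-1,T]$ and $\Lambda=T^{-1}+\|y'\|_{I_0}+\|V\|_{I_0}$. By (14) and (19), $\|p\|_{I_0}+\|p'\|_{I_0}\le C\Lambda$, so $\|p(T)\|\le C\Lambda$. Monotonicity gives $\langle x',(Ax)'\rangle\ge0$ almost everywhere, and therefore
$$\tfrac12(\|y'\|^2)'\le\langle y',p'-2\beta jV\rangle .$$
Integrate from $\tau$ to $T$ and average over $\tau\in I_0$. This bounds $\|y'(T)\|$ by $C\Lambda$. Since $\beta V=p-y'$, we obtain
$$\|y'(T)\|+\|V(T)\|\le C\Lambda. \tag{20}$$

At the final time, $\dot x=t^{-q}y'$ and $Ax-A\bar x_t=t^{-2q}V$. Moreover, $\|A\bar x_t\|=\mathcal O(t^{-2q-s})$, and (18) gives $\Lambda\le C/(\varepsilon T)=\mathcal O(t^{q+s-1})$. This proves (iii).

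*Step 4: proof of (ii).* Now $\eta=1$. We show that $\Lambda\le C/T$. By (9) and (16)–(18),
$$\|f\|_\sharp+T^{-1/2}\|f\|_2\le C/T .$$
Let $I=[T-1/\varepsilon,T]$ and $I_1=[T-1/\varepsilon-1,T]$. On $I_1$ we have $\chi\asymp1$, $\chi'=\mathcal O(\varepsilon)$ and $\chi''=\mathcal O(\varepsilon^2)$. So (18) and (11) imply
$$\varepsilon\|y\|_{I_1}+\|y'\|_{I_1}+\|V\|_{I_1}\le C\mathcal E_0,\qquad\|\Delta_uy'\|_I+\|\Delta_uV\|_I\le C/T\quad(0\le u\le1). \tag{21}$$
In particular, $\|\Delta p\|_I\le C/T$ and $\|\Delta y\|_I\le C\mathcal E_0$.

Rewrite (14) as
$$p'+\alpha y'+gV=b,\qquad b=r-\tilde\varepsilon y+jy'+(g-\tilde g+2\beta j)V .$$
The coefficients of $y'$ and $V$ in $b$ are $\mathcal O(1/T)$ on $I_1$. From (21) and (19) we get $\|\Delta b\|_I\le C\varepsilon\mathcal E_0$ and $\|b\|_{[T-2,T]}\le C/T$.

Monotonicity gives $\langle\Delta V,\Delta y\rangle\ge-CT^{-1}\|V\|\,\|\Delta y\|$ on $I$. Hence the function $\Phi=\frac\alpha2\|\Delta y\|^2+\langle\Delta p,\Delta y\rangle$ satisfies
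$$\Phi'\le\|\Delta p\|\,\|\Delta y'\|+\big(\|\Delta b\|+CT^{-1}\|V\|\big)\|\Delta y\| .$$
The integral of the right side over $I$ is $\mathcal O(T^{-2})$, because $\varepsilon\mathcal E_0^2=T^{-2}$. Also $\int_I|\Phi|\le C\mathcal E_0^2$, so $\Phi\le CT^{-2}$ at some point in the first half of $I$. Therefore $\Phi\le CT^{-2}$ throughout $I_0$. Since $\frac\alpha4\|\Delta y\|^2\le\Phi+\frac1\alpha\|\Delta p\|^2$, we conclude that $\|\Delta y\|_{I_0}\le C/T$.

Finally, the identities
$$y'=\Delta y+\int_0^1\Delta_uy'\,du,\qquad gV(\tau)=g\int_0^1\Delta_uV(\tau)\,du+\int_{\tau-1}^\tau b-\Delta p(\tau)-\alpha\Delta y(\tau)$$
give $\Lambda\le C/T=\mathcal O(t^{q-1})$. The two rates in (ii) follow from (20). The limit follows because $q+s<1$ and $t^{2q+s}A\bar x_t\to-cx^*$. ∎

## 3 Sharpness of the threshold

The factor $\lambda$ in (5) tends to infinity. To sustain an instability, we offset this growth by an operator that grows slightly less than linearly.

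**Theorem 6.** *Let $\alpha\beta<\tan^2(\phi/2)$. There is a Lipschitz $\phi$-sectorial operator on $\mathbb R^2$, with $0$ as its only zero, for which (DS) has a trajectory with $\|x(t)\|\to\infty$. If $\phi=\pi/n$ with $n\ge3$, the operator can be chosen $n$-cyclically monotone.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Write $\sqrt{\alpha\beta}=\tan(\psi/2)$ with $0<\psi<\phi$, and fix $\phi_1\in(\psi,\phi)$. Put $\delta=\frac14\sin(\phi-\phi_1)$, or $\delta=\frac1{2n}\sin(\phi-\phi_1)$ if $\phi=\pi/n$. Choose $\rho$ with $\rho\delta\ge1+2q/(1-q)$.

We prescribe the trajectory $x(\tau)=\tau^\rho e^{i\nu_*\tau}$. Then $x'=\zeta x$ with $\zeta=i\nu_*+\rho/\tau$. Equation (5) holds if $\lambda A(x)=Hx$ along this curve, where the complex function $H$ solves
$$\beta H'+a_1H=a_2,\qquad a_1=\beta\zeta+\tilde g-2\beta j,\qquad a_2=-\big(\zeta'+\zeta^2+(\alpha-j)\zeta+\tilde\varepsilon\big).$$
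Take any solution. Since $a_1\to1+i\beta\nu_*$, a limit with positive real part, and $a_2\to\nu_*^2-i\alpha\nu_*$, variation of constants gives
$$H(\tau)\to\frac{\nu_*^2-i\alpha\nu_*}{1+i\beta\nu_*}=\nu_*^2e^{-i\psi}.$$
The function $U=\tau H'$ satisfies $\beta U'+(a_1-\beta/\tau)U=\tau a_2'-\tau a_1'H\to0$, so $U\to0$ as well. Choose $\tau_2>\tau_0$ such that $H\ne0$, $|\arg H|\le\phi_1$ and $|\tau H'|\le|H|$ for $\tau\ge\tau_2$.

Define $k(\tau^\rho)=H(\tau)/\lambda(\tau)$ for $\tau\ge\tau_2$, and extend $k$ continuously by a constant to $[0,\tau_2^\rho]$. Put
$$A(x)=k(|x|)\,x .$$
The function $k$ is bounded and has no zeros, with $|\arg k|\le\phi_1$ and $|rk'(r)|\le\delta|k(r)|$. Hence $A$ is Lipschitz and vanishes only at $0$. The prescribed curve solves (5) for $\tau\ge\tau_2$, and it extends backward to a trajectory on $[t_0,\infty)$.

It remains to verify the inequalities required of $A$. Given a compact set of points, let $x_0$ be one of maximal modulus $R$, and put $k_0=k(R)$. For $0<r=|x|\le R$ we have $|\log(k(r)/k_0)|\le\delta\log(R/r)$. Since $\delta<1$, this gives
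$$|Ax-k_0x|\le|k_0|\big((R/r)^\delta-1\big)r\le\delta|k_0|(R-r)\le\delta|k_0|\,|x-x_0|. \tag{22}$$
The resulting bound is trivial for $x=0$.

For a pair of points, (22) gives
$$\langle Ax-Ax_0,x-x_0\rangle\ge|k_0|(\cos\phi_1-\delta)|x-x_0|^2\ge0 .$$
So $A$ is monotone.

For an ellipse, the linear map $x\mapsto k_0x$ contributes at least $\pi|k_0|\sin(\phi-\phi_1)(|u|^2+|v|^2)$ to (2). By (22), the error is at most $4\pi\delta|k_0|(|u|^2+|v|^2)$. So $A$ is $\phi$-sectorial.

Finally, let $\phi=\pi/n$. Every $n$-th root of unity $\omega\ne1$ satisfies $|\arg(1-\omega)|\le\pi/2-\phi$, and hence
$$\operatorname{Re}\big(\overline{k_0}(1-\omega)\big)\ge\tfrac12|k_0|\sin(\phi-\phi_1)|1-\omega|^2 .$$
Expanding a cycle $x_1,\dots,x_n$ in discrete Fourier modes, we get
$$\sum_l\langle k_0x_l,x_l-x_{l+1}\rangle\ge\tfrac12|k_0|\sin(\phi-\phi_1)\sum_l|x_l-x_{l+1}|^2 .$$
By (22), replacing $k_0x_l$ by $Ax_l$ changes the left side by at most
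$$\delta|k_0|\Big(\sum_l|x_l-x_{l+1}|\Big)^2\le n\delta|k_0|\sum_l|x_l-x_{l+1}|^2 .$$
By the choice of $\delta$, $A$ is $n$-cyclically monotone. ∎

**Remark 7.** Taking $\phi$ close to $\pi/2$, Theorem 6 gives a divergent monotone example whenever $\alpha\beta<1$. So the hypothesis $\alpha>1$ in the preprint version of [10, Theorem 1] does not suffice for arbitrary $\beta$. In that proof, the factor $\beta$ of the coefficient $R_3$ is omitted from the discriminant $R_2^2-4R_1R_3$. Restoring it leads to the condition $\alpha\beta>1$.

## 4 Application to saddle point problems

Let $\mathcal G$ be another real Hilbert space, and let $l:\mathcal H\times\mathcal G\to\mathbb R$ be a convex-concave $C^2$ function that has a saddle point. Assume that, for some $k>0$ and at every point,
$$2\,|\langle\nabla^2_{xy}l\,v,u\rangle|\le k\big(\langle\nabla^2_{xx}l\,u,u\rangle-\langle\nabla^2_{yy}l\,v,v\rangle\big)\qquad(u\in\mathcal H,\ v\in\mathcal G). \tag{23}$$

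For example, take $l(x,y)=f_1(x)+l_0(B_1x,B_2y)-f_2(y)$. Here $f_1,f_2$ are convex $C^2$ functions and $B_1,B_2$ are arbitrary bounded linear operators. The function $l_0$ is $C^2$ and $a$-strongly convex-concave, with $\|\nabla_{xy}^2l_0\|\le ka$. Such a problem may have many saddle points.

**Theorem 8.** *Let $(x(t),y(t))$ be a trajectory of (DS) for $A=(\nabla_xl,-\nabla_yl)$, and assume that*
$$\alpha\beta\ge\frac{\sqrt{1+k^2}-1}{\sqrt{1+k^2}+1}.$$
*Then the trajectory converges strongly to the saddle point $(x^*,y^*)$ of minimal norm. If the inequality is strict, then*
$$\|(\dot x(t),\dot y(t))\|=\mathcal O(t^{-1}),\qquad l(x(t),y^*)-l(x^*,y(t))=o(t^{-2q-s}).$$

*Proof.* The operator $A$ is monotone, and its zeros are the saddle points of $l$. For a Jacobian $J$ of $A$ and vectors $U=(u_1,u_2)$, $V=(v_1,v_2)$, we have
$$\langle JU,V\rangle-\langle JV,U\rangle=2\langle\nabla^2_{xy}l\,u_2,v_1\rangle-2\langle\nabla^2_{xy}l\,v_2,u_1\rangle .$$
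By (23), the modulus of this expression is at most $k(\langle JU,U\rangle+\langle JV,V\rangle)$. Thus (3) holds with $\tan\phi=k$, and the lower bound on $\alpha\beta$ in the statement equals $\tan^2(\phi/2)$. Theorem 1 gives the convergence and the velocity estimate. The last estimate follows from Theorem 1(ii) and
$$0\le l(x,y^*)-l(x^*,y)\le\|A(x,y)\|\,\|(x,y)-(x^*,y^*)\|. \qquad∎$$

**Remark 9.** For weak coupling, the bound on $\alpha\beta$ is asymptotic to $k^2/4$. The Lagrangian of a problem with nontrivial linear constraints is affine in $y$ and does not satisfy (23), so Theorem 8 does not cover it.

## References

[1] E. Asplund, *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math. 18, Part 1 (1970), 1–9.

[2] H. Attouch, P.-E. Maingé, *Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects*, arXiv:0905.0092.

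[3] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[4] R. Boczar, L. Lessard, A. Packard, B. Recht, *Exponential stability analysis via integral quadratic constraints*, arXiv:1706.01337.

[5] R. I. Boţ, E. R. Csetnek, D.-K. Nguyen, *Fast Optimistic Gradient Descent Ascent (OGDA) method in continuous and discrete time*, Found. Comput. Math. (2023).

[6] R. I. Boţ, D. A. Hulett, D.-K. Nguyen, *Fast second-order dynamics with slow vanishing damping approaching the zeros of a monotone and continuous operator*, arXiv:2407.15542.

[7] R. I. Boţ, D.-K. Nguyen, *Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals*, arXiv:2406.00852.

[8] L. Caffarelli, L. Silvestre, *An extension problem related to the fractional Laplacian*, Comm. Partial Differential Equations 32 (2007), 1245–1260.

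[9] C. Chen, D. Zhao, W. Chen, S. Z. Khong, L. Qiu, *Phase of nonlinear systems*, arXiv:2012.00692.

[10] E. R. Csetnek, S. C. László, *Strong convergence and fast rates for systems with Tikhonov regularization*, arXiv preprint, November 2024.

[11] A. de Pablo, F. Quirós, A. Rodríguez, J. L. Vázquez, *A general fractional porous medium equation*, Comm. Pure Appl. Math. 65 (2012), 1242–1284.

[12] S. C. László, *On the strong convergence of the trajectories of a Tikhonov regularized second order dynamical system with asymptotically vanishing damping*, J. Differential Equations 362 (2023), 355–381.

[13] H.-L. Li, Y.-B. Xiao, *Tikhonov-regularized dynamics and inexact algorithms for nonlinear saddle-point problems*, arXiv:2610.39133.

[14] A. Megretski, A. Rantzer, *System analysis via integral quadratic constraints*, IEEE Trans. Automat. Control 42 (1997), 819–830.

[15] D. E. Ochoa, M. Abdelgalil, J. I. Poveda, *On the instability of Nesterov's ODE under non-conservative vector fields*, arXiv:2501.13244.

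[16] G. Zames, P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control 6 (1968), 89–108.

[17] S. Zhang, X. Zhou, J. Zhang, *SAHM: Second-order accelerated Halpern-type method with $o(1/k)$ fixed-point residual rate*, arXiv:2611.37074.
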